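# Bayesian Learning Drives Wide Deep Equilibrium Models to the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide deep equilibrium model (DEQ) defines a Gaussian process whose kernel depends on the variance of the shared weights. We place a prior on this variance and determine what Bayesian learning does with it. For tanh and similar activations, the posterior concentrates at the edge of chaos, the boundary between ordered and chaotic dynamics. This happens on every data set that a Lipschitz function fits noticeably better than all polynomials of moderate degree. For a target of smoothness $\beta>1/2$ in dimension $d$, we find the distance to the edge after $N$ samples, including its leading constant. It equals $N^{-1/(2\beta+d)}$ up to logarithms. The posterior then attains the minimax rate up to a logarithmic factor, simultaneously for all $\beta>1/2$. Criticality is also necessary: at a fixed distance from the edge, on either side, the error decays only like a power of $\log N$. The posterior on the variance and the predictions carry over to finite networks of polynomial width and depth.

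## 1 Introduction

Bayesian inference in a very wide neural network reduces to Gaussian process regression [13, 28]. The kernel depends on the weight variance, and the same variance decides whether the network is ordered or chaotic [19, 23]. A long-standing hypothesis holds that networks compute best on the boundary between these phases [4]. Signals propagate deepest there [22], and deep Gaussian-process networks are empirically most accurate nearby [13]. These findings do not show that criticality is needed for good generalization, or that learning will find it.

For an ordinary multilayer network the question degenerates at infinite depth, because the limiting kernel forgets the geometry of the inputs. A DEQ [2] avoids this by injecting the input at every layer. Gao, Huo, Liu and Gao [10] showed that a wide DEQ with small weights is a Gaussian process with a nondegenerate kernel $\Sigma^*$. They left its training and generalization for future work. Their formula for $\Sigma^*$ makes sense at every weight variance, so it gives a family of infinite-depth priors that crosses the edge of chaos.

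This paper determines how that family learns. The distance to the edge acts as the smallest length scale the prior can resolve. Data with structure at fine scales therefore push the posterior toward the edge. We prove this without a model for the data. In nonparametric regression we compute the distance exactly, prove that the resulting predictor is adaptively near-minimax, and prove that no noncritical variance achieves a polynomial rate.

## 2 Related Works

Work on wide DEQs has computed their kernels [9, 10], studied their sensitivity to initialization [1], and compared them with shallow networks on high-dimensional mixtures [16]. The transition to chaos in random networks goes back to [23]. Bauer et al. [3] study Bayesian readouts of chaotic recurrent networks and interpret chaos as a regularizer. Mastromatteo and Marsili [17] argue from the Fisher information that inferred statistical-mechanics models tend to look critical. Bayesian inference at large depth has been analyzed for linear and shaped networks [11, 12]. We know of no earlier proof that the posterior of a nonlinear network concentrates at the edge of chaos.

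In Bayesian nonparametrics, a fixed very smooth Gaussian prior gives only logarithmic rates for targets of finite smoothness [27]. A prior on an explicit bandwidth restores near-minimax rates [7, 26]. Marginal-likelihood tuning is analyzed in [20, 25], and we follow their strategy of replacing the evidence by a deterministic criterion. The rate we obtain is the one found in [7] for a heat-kernel prior designed for the purpose. By comparison, a ReLU network of fixed depth has a kernel of one fixed Sobolev regularity [5]. What is new here is that a phase transition supplies the bandwidth, while the activation stays fixed and the weights stay of order one.

Two proof ideas come from elsewhere. The link between compositional kernels and branching processes is due to Liang and Tran-Bach [15]. In a DEQ the relevant quantity turns out to be a total progeny. Our finite-width argument uses Gaussian conditioning [6] together with uniform concentration on the revealed subspace, as in [14].

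## 3 Preliminary and Overview of Results

Inputs lie on $\mathbb S^d\subset\mathbb R^{d+1}$, with $d\ge1$. We append a bias coordinate and write
$$\tilde x=(x,1)/\sqrt2,\qquad s(x,x')=\tilde x\cdot\tilde x'=1-|x-x'|^2/4 .$$
The network of width $n$ and depth $T$ is
$$h^0=0,\qquad h^t(x)=\phi\big(Wh^{t-1}(x)+U\tilde x\big),\qquad \text{output } v^\top h^T(x).\tag{1}$$
The entries of $W,U,v$ are independent centered Gaussians with variances $\sigma^2/n$, $\sigma_u^2$ and $\sigma_v^2/n$. The values $\sigma_u,\sigma_v>0$ are fixed, and $\sigma$ is to be learned.

Throughout, $\phi$ is odd, strictly increasing, and concave on $[0,\infty)$. It also extends to a bounded holomorphic function on a strip around $\mathbb R$. Examples are tanh, erf and arctan.

As $n\to\infty$, the output tends to a Gaussian process with covariance $\sigma_v^2\Sigma^T$ [10, 28]. Here $\Sigma^0=0$ and
$$\Sigma^t(x,x')=\mathbb E\,\phi(u(x))\phi(u(x')),\qquad u\sim\mathcal{GP}\big(0,\ \sigma^2\Sigma^{t-1}+\sigma_u^2s\big).\tag{2}$$
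The DEQ kernel is $\Sigma^*=\lim_t\Sigma^t$. With $Z\sim\mathcal N(0,1)$, define
$$q=\sigma^2\mathbb E\phi(\sqrt qZ)^2+\sigma_u^2,\qquad \chi=\sigma^2\mathbb E\phi'(\sqrt qZ)^2,\qquad \varepsilon=1-\chi .$$
The first equation has a unique solution. The network is *ordered* if $\chi<1$, *chaotic* if $\chi>1$, and at the *edge of chaos* if $\chi=1$. Both phases occur, since $\chi\to0$ as $\sigma\to0$ and $\chi\to\infty$ as $\sigma\to\infty$.

> *Q1: If the prior on $\sigma$ covers both phases, where does the posterior go?*

**Theorem 3.1** (Informal version of Theorems 4.3 and 4.6). *The posterior moves to $\chi=1$ when the data have structure that low-degree polynomials miss. For a target of smoothness exactly $\beta>1/2$,*
$$|1-\chi|\asymp(\log N)\,(\log N/N)^{1/(2\beta+d)} .$$

> *Q2: Does the edge of chaos improve generalization?*

**Theorem 3.2** (Informal version of Theorems 4.4 and 4.5). *The posterior has squared error $O((\log N/N)^{2\beta/(2\beta+d)})$, without knowledge of $\beta$. At a fixed distance from the edge, the error is at least a negative power of $\log N$.*

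## 4 Main Results

Fix $0<\sigma_-<\sigma_+$ with $\chi(\sigma_-)<1<\chi(\sigma_+)$, and let $\sigma\in[\sigma_-,\sigma_+]$. Constants $c,C>0$ may depend on the fixed parameters of a statement. They never depend on $\sigma$, the noise hyperparameter, or the sample size $N$, which is assumed large.

We write $\|\cdot\|_0$ for the $L^2$ norm under the uniform probability measure on $\mathbb S^d$. Spherical harmonics of degree $\ell$ have dimension $m_\ell\sim2\ell^{d-1}/(d-1)!$. The corresponding projections of a function $g$ are $g_\ell$, $g_{\le\ell}$ and $g_{>\ell}$. Polynomials of degree at most $k$ form the space $\mathcal P_k$.

### 4.1 The Kernel $\Sigma^*$ near the Edge of Chaos

**Lemma 4.1.** *The limit $\Sigma^*$ exists, and*
$$\sigma_v^2\Sigma^*(x,x')=K_\sigma(x,x')+\nu_\sigma\mathbf 1\{x=x'\},$$
*where $K_\sigma$ is a continuous positive semidefinite kernel depending only on $s$. If $\chi\le1$ then $\nu_\sigma=0$, and otherwise $\nu_\sigma\ge c|\varepsilon|$. Moreover,*
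$$\|K_\sigma-K_{\sigma'}\|_\infty+|\nu_\sigma-\nu_{\sigma'}|\le C|\sigma-\sigma'|^{1/3}.$$
*For $\phi=\tanh$, exactly one $\sigma$ has $\chi=1$.*

Chaos thus adds white noise to the process. Let $\mu_\ell$ be the eigenvalue of $K_\sigma$ on harmonics of degree $\ell$, and define the length scale
$$w=\frac{\sqrt2\,|\varepsilon|}{\sigma_u\,\sigma\,\big(\mathbb E\phi''(\sqrt qZ)^2\big)^{1/2}}\asymp|\varepsilon| .$$

**Theorem 4.2.**

*(a) The sequence $\mu_\ell$ is nonincreasing, and*
$$\mu_\ell\le C(1+\ell)^{-d-1},\qquad \sum_{\ell\ge M}m_\ell\mu_\ell\le C\exp\big(-c(\varepsilon^2M)^{1/5}\big).$$

*(b) Fix $\eta\in(0,1)$. If $|\varepsilon|$ is small enough and $0\le\ell\le|\varepsilon|^{-1.01}$, then*
$$c\,e^{-(1+\eta)w\ell}\le(1+\ell)^{d+1}\mu_\ell\le C\,e^{-(1-\eta)w\ell},\qquad \sum_{j\ge\ell}m_j\mu_j\le\frac{C\,e^{-(1-\eta)w\ell}}{1+\ell}.$$
*When $\varepsilon=0$, this holds for every $\ell$.*

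At the edge the spectrum is a power law, with the exponent of Brownian motion. Moving into either phase suppresses the frequencies above $1/w$. Lemma 4.1 and Theorem 4.2 are proved in Appendices B and C.

### 4.2 Concentration at the Edge of Chaos

We observe distinct inputs $x_1,\dots,x_N$ and labels $y\in\mathbb R^N$. The Bayesian model treats the labels as the DEQ process plus Gaussian noise of variance $\tau$. The hyperparameter $\vartheta=(\sigma,\tau)$ has a prior density bounded below on $[\sigma_-,\sigma_+]\times[\tau_-,\tau_+]$, where $\tau_->0$. We also allow known noise, $\tau_-=\tau_+$, with a density in $\sigma$ alone.

Let $\mathbf K$ be the Gram matrix of $K_\sigma$, and put
$$\kappa=\tau+\nu_\sigma,\qquad \boldsymbol\Gamma=\mathbf K+\kappa I,\qquad \mathcal E(\vartheta)=\log\det\boldsymbol\Gamma+y^\top\boldsymbol\Gamma^{-1}y .$$
The posterior $\Pi$ is the prior reweighted by $e^{-\mathcal E/2}$. Define
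$$\Theta_N=\{\vartheta:\ \mathcal E(\vartheta)\le\min\mathcal E+100\log N\}.$$
This set contains every maximizer of the marginal likelihood. It also has posterior mass at least $1-CN^{-32}$ whenever $|y|\le N$; see (11) below. Statements about $\Theta_N$ therefore cover both empirical and hierarchical Bayes.

Write $\|g\|_N^2=N^{-1}\sum_ig(x_i)^2$, and use the same notation for vectors.

**Theorem 4.3.** *Let the data be arbitrary. Suppose a function $f$ satisfies $\|f\|_\infty+\mathrm{Lip}(f)\le R$ and $\|y-f\|_N^2\in[\tau_-,\tau_+]$. Suppose also that, for some $k\ge1$,*
$$\Delta:=\min_{g\in\mathcal P_k}\|y-g\|_N^2-\|y-f\|_N^2\ \ge\ CN^{-1/(d+1)}.$$
*Then*
$$\Pi\Big(|1-\chi|\ge(\log N)^3/\sqrt k\Big)\le e^{-cN\Delta},$$
*and no element of $\Theta_N$ lies in this event. The constants do not depend on $k$ or on the data.*

The proof is in Appendix D. For tanh and $k\gg(\log N)^6$, the posterior of $\sigma$ converges to a point mass whose location is the same for all such data sets.

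### 4.3 Learning Rates on and off the Edge

Now let the $x_i$ be i.i.d. from a distribution $P$ whose density on $\mathbb S^d$ is bounded above and below. Let $y_i=f(x_i)+z_i$ with independent $z_i\sim\mathcal N(0,1)$, and assume $1\in[\tau_-,\tau_+]$. Write $\|\cdot\|$ for the $L^2(P)$ norm, and set
$$e_\ell(f)=\min_{g\in\mathcal P_\ell}\|f-g\|,\qquad \mathcal F^\beta(R)=\{f:\ \|f\|\le R,\ \ e_\ell(f)\le R\ell^{-\beta}\text{ for all integers }\ell\ge1\}.$$
This class contains Hölder and Sobolev balls of order $\beta$. No estimator has squared error of smaller order than $N^{-2\beta/(2\beta+d)}$ uniformly over it [24].

Let $g\sim\mathcal{GP}(0,K_\sigma)$ be the continuous part of the process. Define
$$\hat g_y=\mathbb E[g\mid y,\vartheta],\qquad \mathrm{Risk}(\vartheta)=\mathbb E\big[\|g-f\|^2\mid y,\vartheta\big],\qquad \rho_N=\Big(\frac{\log N}N\Big)^{\frac{2\beta}{2\beta+d}}.$$
At new inputs, $\hat g_y$ is the predictive mean. Its squared error is at most $\mathrm{Risk}(\vartheta)$.

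**Theorem 4.4.** *Let $\beta>1/2$. With probability tending to one, uniformly over $f\in\mathcal F^\beta(R)$,*
$$\sup_{\vartheta\in\Theta_N}\mathrm{Risk}(\vartheta)\le C\rho_N\qquad\text{and}\qquad\int\mathrm{Risk}\,d\Pi\le C\rho_N .$$

The same prior serves every $\beta$ and $N$. The proof is in Appendix E. The converse, proved in Appendix F, applies even if an oracle chooses $\vartheta$.

**Theorem 4.5.** *Suppose $e_\ell(f)\ge c_0\ell^{-\beta}$ for all $\ell\ge1$, and $|y|\le N$. Fix $\varepsilon_1,b>0$.*

*(a) If $|1-\chi|\ge\varepsilon_1$, then $\|\hat g_y-f\|^2\ge c(\log N)^{-10\beta}$. The same holds for any average of such predictors.*

*(b) If $\|\hat g_y-f\|^2\le N^{-2\beta b}$, then $|1-\chi|\le CN^{-b}\log N$.*

For tanh, the contraction condition $2\sqrt2\,\sigma<1$ of [10] implies $\chi<1/8$. Every fixed $\sigma$ in that range falls under part (a).

### 4.4 The Exact Distance to the Edge

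**Theorem 4.6.** *In the setting of Section 4.3, suppose $e_\ell(f)^2\sim A\ell^{-2\beta}$ with $A>0$ and $\beta>1/2$. Put*
$$\Lambda_N=\frac{2\beta-1}{2\beta+d}\log N,\qquad L_N=\Big(\frac{\beta A\,(d+1)!\,N}{d\,\Lambda_N}\Big)^{\frac1{2\beta+d}} .$$
*With probability tending to one, uniformly over $\vartheta\in\Theta_N$,*
$$|1-\chi|=(1+o(1))\,\sigma_u\sigma\sqrt{\tfrac12\mathbb E\phi''(\sqrt qZ)^2}\ \frac{\Lambda_N}{L_N},\qquad \mathrm{Risk}(\vartheta)=(1+o(1))\,AL_N^{-2\beta}.$$
*If the noise variance is known and $\beta\ge1$, then also $\chi<1$ throughout $\Theta_N$.*

The proof is in Appendix E. The exponents are the same for all activations in our class. Under the last hypothesis, the posterior approaches the edge from the ordered side.

### 4.5 Finite Width and Depth

**Theorem 4.7.** *Suppose $|y|\le N$ and $|x_i-x_j|\ge N^{-5}$ for $i\ne j$. Let $T\ge N^{11}$ and $n\ge TN^{40}$. Consider the full posterior of $(\vartheta,U,W,v)$ for the network (1), with Gaussian noise of variance $\tau$.*

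1. *Its $\vartheta$-marginal has density $1+O(N^{-2})$ with respect to $\Pi$.*
2. *Its predictive mean is within $C/N$ of $\int\hat g_y\,d\Pi$ in $L^2$.*
3. *Outside an event of posterior probability $e^{-N}$, if $\varepsilon\ge1/N$ then $|h^T(x_i)-h^{T-1}(x_i)|^2/n\le N^{-5}$ for all $i$.*

The proof is in Appendix G, and the exponents are not optimized. In the setting of Section 4.3, the assumptions on the data hold with probability tending to one.

## 5 Conclusion and Future Work

For wide DEQs with smooth sigmoidal activations, Bayesian learning selects the edge of chaos. Approaching the edge is necessary for polynomial learning rates on targets of finite smoothness, and the posterior approaches it at a speed that gives near-minimax rates.

Several cases remain open. We have not treated nonsmooth activations or rates for $\beta\le1/2$. We have not determined the side of approach for $1/2<\beta<1$. Theorem 4.7 lets depth and width grow together, and does not address infinite depth at fixed width.

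## A Useful Mathematical Results

In A.1 and A.2, $S_k$ is a sum of $k$ independent copies of a nonnegative integer variable $\xi$.

**A.1 Total progeny [8].** Let $G$ be the generating function of $\xi$. For $0\le s<1$, the solution $r\in[0,1)$ of $r=sG(r)$ is $\sum_{k\ge1}a_ks^k$, where $a_k=\mathbb P(S_k=k-1)/k$.

**A.2 Local limit bounds.** Suppose $\xi$ is even, $\mathbb P(\xi=0)\ge c$, $\mathbb P(\xi=2)\ge c$ and $\mathbb E\xi^3\le C$. Then $\mathbb P(S_k=k-1)=O(k^{-1/2})$. If also $\mathbb E\xi=1$, this probability is $\asymp k^{-1/2}$ for odd $k$.

The constants depend only on $c$ and $C$. Indeed, the characteristic function of $\xi/2$ has modulus at most $e^{-c't^2}$ on $[-\pi,\pi]$, and its third-order Taylor remainder is uniformly bounded. So the usual proof by Fourier inversion is uniform. For bounded $k$, the lower bound follows by using only the values $0$ and $2$.

**A.3 Powers of $s$.** By the Funk–Hecke and Rodrigues formulas, the kernel $s^k$ has eigenvalues
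$$\lambda_{k,\ell}=\lambda_{k,0}\prod_{j=0}^{\ell-1}\frac{k-j}{k+d+j}\quad(\ell\le k),\qquad\lambda_{k,\ell}=0\quad(\ell>k).$$
Here $\lambda_{k,0}\asymp k^{-d/2}$ is the $k$th moment of the $\mathrm{Beta}(d/2,d/2)$ law. Each factor lies between $e^{-(d+2j)/(k-j)}$ and $e^{-2j/k}$. Therefore
$$\lambda_{k,\ell}/\lambda_{k,0}\le e^{1-\ell^2/k},\qquad \lambda_{k,\ell}/\lambda_{k,0}\ge e^{-(1+\eta)\ell^2/k}.\tag{3}$$
The second bound holds once $\ell$ and $k/\ell$ are large in terms of $\eta>0$.

**A.4 Hanson–Wright inequality [21].** For a standard Gaussian vector $z$ and a symmetric matrix $B$, with probability at least $1-2e^{-t}$,
$$|z^\top Bz-\operatorname{tr}B|\le C\big(\|B\|_F\sqrt t+\|B\|_{op}\,t\big).$$

**A.5 Operator Bernstein inequality [18].** Let $X_1,\dots,X_N$ be i.i.d. positive rank-one operators on a separable Hilbert space. Suppose $\operatorname{tr}X_i\le D\le N/\log N$ and $\|\mathbb EX_1\|_{op}\asymp1$. With probability $1-O(1/N)$,
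$$\Big\|\frac1N\sum_iX_i-\mathbb EX_1\Big\|_{op}\le C\sqrt{D\log N/N}.$$

**A.6 Rotfel'd's inequality.** If $\varphi$ is concave and nondecreasing with $\varphi(0)=0$, then $\operatorname{tr}\varphi(B+B')\le\operatorname{tr}\varphi(B)+\operatorname{tr}\varphi(B')$ for $B,B'\succeq0$.

## B Proof of Lemma 4.1

**The variance.** Put $V(q)=\mathbb E\phi(\sqrt qZ)^2$. Concavity gives $0\le u\phi'(u)\le\phi(u)$ for $u\ge0$, so $0\le qV'(q)\le V(q)$. Since $V$ is bounded, the map $\log q\mapsto\log(\sigma^2V(q)+\sigma_u^2)$ has derivative in $[0,1-c]$. Its fixed point is therefore unique, smooth in $\sigma$, and strictly increasing in $\sigma$.

**The correlation.** Put $p=\sigma_u^2/q\in[c,1-c]$. For standard Gaussians $Z,Z'$ with correlation $r$, Mehler's formula gives
$$F(r):=\frac{\sigma^2}q\mathbb E\phi(\sqrt qZ)\phi(\sqrt qZ')=\sum_{k\text{ odd}}p_kr^k,\qquad p_k=\frac{\sigma^2q^{k-1}}{k!}\big(\mathbb E\phi^{(k)}(\sqrt qZ)\big)^2 .$$
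Also $F^{(j)}(1)=\sigma^2q^{j-1}\mathbb E\phi^{(j)}(\sqrt qZ)^2$. In particular,
$$F(1)=1-p,\qquad F'(1)=\chi,\qquad \frac{w^2}4=\frac{\varepsilon^2}{2pF''(1)}.\tag{4}$$
We have $p_1,p_3\ge c$, because $\mathbb E\phi'(\sqrt qZ)>0$ and $\sqrt q\,\mathbb E\phi'''(\sqrt qZ)=\mathbb E[Z\phi''(\sqrt qZ)]<0$.

For $s<1$, the function $\Phi_s(r)=F(r)+ps-r$ is convex on $[0,1]$, nonnegative at $0$, and negative at $1$. It has a unique root $r(s)\in[0,1)$. For all $\varrho\in[-1,1]$,
$$|F(\varrho)-F(r(s))|\le\big(1-p(1-s)\big)\,|\varrho-r(s)|.\tag{5}$$
For $\varrho\ge0$, this follows by comparing with the secant from $r(s)$ to $1$. For $\varrho<0$, it follows from $|F(r)|\le(1-p)|r|$.

The root equation can be written as
$$r=sG(r),\qquad G(r)=\frac p{1-F(r)/r}.$$
The function $G$ has nonnegative coefficients and $G(1)=1$. By A.1, $r(s)=\sum_ka_ks^k$ with $a_k\ge0$ and $\sum_ka_k\le1$. This series also defines $r(1)$, which is a root of $\Phi_1$.

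If $\chi\le1$, strict convexity gives $r(1)=1$. If $\chi>1$, then $\Phi_1$ is negative just below $1$, so $r(1)<1$. Taylor's formula at $1$ then gives $1-r(1)\ge2(\chi-1)/F''(1)$.

**Lemma B.1.** *Let $\hat\Sigma^t$ be positive semidefinite $2\times2$ matrices with entries bounded by $\|\phi\|_\infty^2$. Suppose they follow (2), for inputs with overlap $s$, from any initial value and with entrywise error at most $\delta$ per step. Put $\alpha=1-s$ if $s<1$, and $\alpha=\varepsilon$ if $s=1$ and $\varepsilon>0$. Then, up to an error $C(e^{-c\alpha T}+\delta/\alpha)$, the diagonal entries of $\hat\Sigma^T$ equal $qF(1)/\sigma^2$ and the off-diagonal entries equal $qF(r(s))/\sigma^2$.*

*Proof.* By the contraction for the variance, both pre-activation variances are $q+O(e^{-ct}+\delta)$. Their correlation therefore satisfies
$$\varrho_{t+1}=F(\varrho_t)+ps+O(e^{-ct}+\delta).$$
Iterate from time $T/2$, using (5) when $s<1$ and $|F'|\le\chi$ when $s=1$. ∎

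Taking $\delta=0$ proves that $\Sigma^*$ exists, with
$$K_\sigma=\frac{\sigma_v^2q}{\sigma^2}\big(r(s)-ps\big),\qquad\nu_\sigma=\frac{\sigma_v^2q}{\sigma^2}\big(1-r(1)\big).$$
Since $a_1-p=pp_1/(1-p_1)\ge c$, the coefficient of $s^k$ in $K_\sigma$ is $\asymp a_k$ for every $k$. So $K_\sigma$ is continuous and positive semidefinite.

**Continuity in $\sigma$.** For $s<1$ we have $\Phi_s'(r(s))\le0$ and $\Phi_s''(r)\ge6p_3r$. Hence $\Phi_s(r)\ge2p_3(r(s)-r)^3$ on $[0,r(s)]$. Also $\Phi_s(r)$ is uniformly Lipschitz in $\sigma$. Evaluating at the smaller of the two roots gives $|r_\sigma(s)-r_{\sigma'}(s)|^3\le C|\sigma-\sigma'|$. This extends to $s=1$ by continuity.

**The case of tanh.** With $u=\sqrt qZ$, Gaussian integration by parts gives
$$\chi=\Big(1-\frac{\sigma_u^2}q\Big)\frac{\mathbb E[H(u)\tanh^2u]}{\mathbb E\tanh^2u},\qquad H(u)=u\big(\coth u-\tfrac13\tanh u\big).$$
For $t=2u>0$, the derivative $H'(u)$ has the sign of
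$$\sinh t\,(\cosh t+2)-t(2\cosh t+1)=\sum_{k\ge1}\frac{(4^k-4k)\,t^{2k+1}}{(2k+1)!}>0 .$$
The law on $u>0$ proportional to $\tanh^2(u)e^{-u^2/2q}$ is stochastically increasing in $q$. So $\chi$ is strictly increasing in $q$, and hence in $\sigma$. ∎

## C Proof of Theorem 4.2

Let $\xi$ have generating function $G$. It is a geometric sum of independent variables that take the value $k-1$ with probability $p_k/(1-p)$. Thus $\xi$ is even, $\mathbb P(\xi=0)\ge p$ and $\mathbb P(\xi=2)\ge pp_3$. Differentiating $G$ gives
$$\mathbb E\xi=1-\varepsilon/p,\qquad\operatorname{Var}\xi=F''(1)/p+O(|\varepsilon|).$$

Cauchy's estimates give $p_k\,k!/(k-j)!\le F^{(j)}(1)\le(Cj^2)^j$. Taking $j$ to be a small multiple of $\sqrt k$ yields $p_k\le Ce^{-c\sqrt k}$. The square root is subadditive, so $\mathbb Ee^{c'\sqrt\xi}\le C$ for a small $c'>0$. In particular $\|\xi\|_{L^j}\le Cj^2$.

**Part (a).** Monotonicity follows from A.3. By A.1 and A.2, $a_k\le Ck^{-3/2}$. Then (3) gives
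$$\mu_\ell\le C\sum_kk^{-(d+3)/2}e^{-\ell^2/k}\le C(1+\ell)^{-d-1}.$$

The Marcinkiewicz–Zygmund inequality gives $\|S_k-\mathbb ES_k\|_{L^j}\le Cj^{5/2}\sqrt k$ for $j\ge2$. If $\varepsilon^2k\ge C$, then $|k-1-\mathbb ES_k|\ge|\varepsilon|k/2$. Markov's inequality, optimized in $j$, gives
$$a_k\le Ck^{-1}\exp\big(-c(\varepsilon^2k)^{1/5}\big).$$
Summing, we obtain
$$\sum_{k\ge M}a_k\le C\exp\big(-c(\varepsilon^2M)^{1/5}\big),\tag{6}$$
which is trivial when $\varepsilon^2M\le C$. The kernel $s^k$ has trace one and no harmonics above degree $k$, so (6) completes part (a).

**Part (b).** We first show that, for small $|\varepsilon|$,
$$a_k\asymp k^{-3/2}e^{-w^2k/4}\qquad\text{for odd }k\le|\varepsilon|^{-2.1}.\tag{7}$$
For $\varepsilon=0$ this is A.2. Otherwise, condition $\xi$ on $\xi\le1/|\varepsilon|$. This changes the mean and variance by $O(\varepsilon^2)$. It changes $\mathbb P(S_k=k-1)$ by at most $Cke^{-c/\sqrt{|\varepsilon|}}$, which is negligible because $w^2k\le C|\varepsilon|^{-0.1}$.

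Let $\psi$ be the log moment generating function of the conditioned variable. Its third derivative is bounded for arguments of order $|\varepsilon|$. So there is $\theta=\varepsilon/F''(1)+O(\varepsilon^2)$ with $\psi'(\theta)=1$. By (4),
$$\theta-\psi(\theta)=w^2/4+O(|\varepsilon|^3).$$
Exponential tilting gives, for the conditioned variables,
$$\mathbb P(S_k=k-1)=e^{\theta-k(\theta-\psi(\theta))}\,\mathbb P_\theta(S_k=k-1).$$
The tilted law has mean one and satisfies A.2 uniformly. Since $k|\varepsilon|^3\le1$, this proves (7).

For the upper bounds, use
$$w^2k/4+\ell^2/k\ge(1-\eta)w\ell+\eta\ell^2/k .$$
By (3) and (7), the terms with $k\le|\varepsilon|^{-2.1}$ contribute at most $C(1+\ell)^{-d-1}e^{-(1-\eta)w\ell}$ to $\mu_\ell$, for every $\ell$. By (6), the remaining terms have total trace at most $C\exp(-c|\varepsilon|^{-0.02})$. This is negligible in both claimed upper bounds, because $w\ell\le C|\varepsilon|^{-0.01}$.

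For the lower bound, monotonicity lets us assume that $\ell$ is large. Put $k_0=\min(\ell^2,2\ell/w)$, and keep only the odd $k\in[k_0,(1+\eta)k_0]$. Both (3) and (7) apply to these $k$, and
$$w^2k/4+(1+\eta)\ell^2/k\le(1+\eta)(w\ell+1).$$
Hence $\mu_\ell\ge ck_0^{-(d+1)/2}e^{-(1+\eta)w\ell}$. Since $k_0\le\ell^2$, the claim follows. ∎

## D Proof of Theorem 4.3

We begin with four facts that hold for all distinct inputs. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K_\sigma$, and note that $\kappa\asymp1$.

First,
$$y^\top\boldsymbol\Gamma^{-1}y=\min_{g\in\mathcal H}\Big\{\|g\|_{\mathcal H}^2+\frac N\kappa\|y-g\|_N^2\Big\}.\tag{8}$$
The minimizer is $\hat g_y$, and comparison with $g=0$ gives $\|\hat g_y\|_{\mathcal H}\le C|y|$.

Second,
$$\|g_{>M}\|_0^2\le\mu_M\|g\|_{\mathcal H}^2,\qquad\|g_{>M}\|_\infty^2\le\|g\|_{\mathcal H}^2\sum_{\ell>M}m_\ell\mu_\ell .\tag{9}$$

Third, the degree-$\ell$ part of $\mathbf K$ has rank at most $m_\ell$ and trace $Nm_\ell\mu_\ell$. For continuous $\varphi$ as in A.6, that inequality and Jensen's give
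$$\operatorname{tr}\varphi(\mathbf K)\le\sum_\ell m_\ell\,\varphi(N\mu_\ell).\tag{10}$$

Fourth, by Lemma 4.1, moving $\vartheta$ by $N^{-9}$ changes $\mathbf K$ and $\boldsymbol\Gamma$ by $O(N^{-2})$ in operator norm. If $|y|\le N$, this changes $\mathcal E$ by $O(1)$. Integrating the prior near a minimizer gives
$$\Pi(\mathcal E\ge\min\mathcal E+t)\le CN^{18}e^{-t/2}.\tag{11}$$

Now put $\tau_f=\|y-f\|_N^2$. The hypotheses imply $|y|\le C\sqrt N$ and $\Delta\le C$.

**At the edge.** Take $\chi=1$ and $\tau=\tau_f$. Then $\mu_\ell\asymp(1+\ell)^{-d-1}$, so (10) gives
$$\log\det\boldsymbol\Gamma\le N\log\tau_f+CN^{d/(d+1)}.$$
Let $g$ be the convolution of $f$ with the probability kernel $s^M/\lambda_{M,0}$, where $M=\lceil N^{2/(d+1)}\rceil$. Under this kernel, $1-s$ has mean $d/(2M+2d)$. Hence $\|f-g\|_\infty\le C/\sqrt M$.

Since $f$ is Lipschitz, $\sum_\ell(1+\ell)^2\|f_\ell\|_0^2\le C$. By (3), $\|g\|_{\mathcal H}^2\le CM^{(d-1)/2}$. Inserting $g$ into (8) yields
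$$\min\mathcal E\le N(1+\log\tau_f)+CN^{d/(d+1)}.$$

**Away from the edge.** Suppose $|\varepsilon|\ge(\log N)^3/\sqrt k$. Theorem 4.2(a) gives $\sum_{\ell>k}m_\ell\mu_\ell\le N^{-3}$. By (9), $\hat g_y$ is uniformly within $C/N$ of an element of $\mathcal P_k$. Therefore
$$\mathcal E\ge N\log\kappa+\frac N\kappa(\tau_f+\Delta)-C\ge N\big(1+\log(\tau_f+\Delta)\big)-C .$$
When the constant in the hypothesis on $\Delta$ is large enough, this exceeds $\min\mathcal E$ by at least $cN\Delta$. Since $N\Delta\gg\log N$, (11) finishes the proof. ∎

## E Proofs of Theorems 4.4 and 4.6

The estimates below hold simultaneously for all $\vartheta$, on an event whose probability tends to one uniformly over $f\in\mathcal F^\beta(R)$. Write $\mathbf f=(f(x_i))_i$. By Markov's inequality we may assume $|\mathbf f|+|z|\le N$.

### E.1 Removing the noise

Let $\gamma_1,\dots,\gamma_N$ be the eigenvalues of $\boldsymbol\Gamma$, and put $\omega(\gamma)=\log\gamma+1/\gamma-1\ge0$. Define a complexity term, a misfit term, and their sum:
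$$\mathcal O=\sum_j\omega(\gamma_j),\qquad Q=\mathbf f^\top\boldsymbol\Gamma^{-1}\mathbf f,\qquad\mathcal D=\mathcal O+Q .$$
Then
$$\mathcal E-|z|^2-\mathcal D=2\mathbf f^\top\boldsymbol\Gamma^{-1}z+z^\top(\boldsymbol\Gamma^{-1}-I)z-\operatorname{tr}(\boldsymbol\Gamma^{-1}-I).$$
Since $\gamma_j\ge\tau_-$, both $|\boldsymbol\Gamma^{-1}\mathbf f|^2$ and $\|\boldsymbol\Gamma^{-1}-I\|_F^2$ are at most $C\mathcal D$.

Apply the Gaussian tail bound and A.4 on a grid of mesh $N^{-9}$, and extend by the continuity used for (11). This gives
$$\big|\mathcal E-|z|^2-\mathcal D\big|\le C\sqrt{\mathcal D\log N}+C\log N,$$
and likewise
$$z^\top\mathbf K\boldsymbol\Gamma^{-1}z\le2\operatorname{tr}(\mathbf K\boldsymbol\Gamma^{-1})+C\log N.\tag{12}$$
Consequently, whenever $\mathcal D(\vartheta')\le CN\rho_N$,
$$\mathcal D(\vartheta)\le\mathcal D(\vartheta')+o(N\rho_N)\qquad\text{for all }\vartheta\in\Theta_N.\tag{13}$$

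### E.2 Removing the design

Put $\|g\|_*^2=\sum_\ell(1+\ell)^{d+1}\|g_\ell\|_0^2$. By Theorem 4.2(a), $\|g\|_*\le C\|g\|_{\mathcal H}$ for every $\sigma$.

Consider the Hilbert space with squared norm $\|g\|_0^2+\|g\|_*^2/N$. Its reproducing kernel has diagonal
$$\sum_\ell\frac{m_\ell}{1+(1+\ell)^{d+1}/N}\le CN^{d/(d+1)}.$$
Applying A.5 to its evaluation functionals gives, for all $g$ in this space,
$$\big|\|g\|_N^2-\|g\|^2\big|\le o(1)\big(\|g\|^2+\|g\|_*^2/N\big).\tag{14}$$

For $g\in\mathcal F^\beta(R)$ we have $\|g_{>\ell}\|_0\le C\ell^{-\beta}$. Summing over dyadic blocks gives, for $M\le N$,
$$\|g_{\le M}\|_*^2\le C(1+M^{d+1-2\beta})\log N.\tag{15}$$
Take $J=\lceil N^{1/(d+1)}\rceil$. Since $\beta>1/2$, both $\|f_{\le J}\|_*^2/N$ and $\|f_{>J}\|^2$ are $o(\rho_N)$. By Markov's inequality, so is $\|f_{>J}\|_N^2$. Applying (14) to $f_{\le J}-g$ gives, for all $g\in\mathcal H$,
$$\big|\|f-g\|_N^2-\|f-g\|^2\big|\le o(1)\big(\|f-g\|^2+\|g\|_{\mathcal H}^2/N+\rho_N\big).\tag{16}$$
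By (8), it follows that
$$Q=(1+o(1))\bar Q+o(N\rho_N),\qquad\bar Q=\min_{g\in\mathcal H}\Big\{\|g\|_{\mathcal H}^2+\frac N\kappa\|f-g\|^2\Big\}.$$
By (9), $e_M(f)\le\|f-g\|+C\sqrt{\mu_M}\,\|g\|_{\mathcal H}$. The Cauchy–Schwarz inequality then gives
$$\bar Q\ge\frac{N\,e_M(f)^2}{\kappa+CN\mu_M}.\tag{17}$$

Let $\mu_{(j)}$ list the eigenvalues of $K_\sigma$ in decreasing order, with multiplicity. By (14) and the min–max principle, the $j$th largest eigenvalue of $\mathbf K$ is at least $cN\mu_{(j)}-1$. Together with (10), this gives
$$\mathcal O\ge\sum_\ell m_\ell\big(\log(N\mu_\ell)-C\big)_+,\qquad\mathcal O\le\sum_\ell m_\ell\log(1+N\mu_\ell)\quad\text{if }\kappa=1.\tag{18}$$

### E.3 Evaluating the two terms

Define the cutoff frequency $L=L(\sigma)$ by $L^{d+1}e^{wL}=N$. Put
$$\Lambda=wL=\log(N/L^{d+1}),\qquad D_{\rm eff}=\sum_\ell m_\ell\min(1,N\mu_\ell).$$
Fix $a>0$ with $3a<\frac1{2\beta+d}<\frac1{d+1}-a$, and let $L_1=N^{1/(d+1)-a}$. We omit the rounding of degrees to integers.

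**Case 1: $L<N^a$.** Here $w\ge N^{-a}$, so Theorem 4.2(a) gives $N\sum_{\ell\ge N^{3a}}m_\ell\mu_\ell=o(1)$. With (17), we get
$$D_{\rm eff}\le CN^{3ad},\qquad\bar Q\ge cN\,e_{N^{3a}}(f)^2.\tag{19}$$

In the other two cases, $|\varepsilon|$ is polynomially small in $N$, and $wL\le\log N$. So Theorem 4.2(b) applies to all $\ell\le2L$.

**Case 2: $L>L_1$.** Here $wL_1\le\log(N/L_1^{d+1})$. Taking $\eta=1/2$ gives $N\mu_\ell\ge c(N/L_1^{d+1})^{1/4}\to\infty$ for $\ell\le L_1/2$. By (18),
$$\mathcal O\ge cL_1^d\gg N\rho_N .$$

**Case 3: $N^a\le L\le L_1$.** Here $\Lambda\asymp\log N$. Uniformly for $\ell\le2L$,
$$\log(N\mu_\ell)=\Lambda\Big(1-\frac\ell L\Big)+(d+1)\log\frac L{1+\ell}+o(\log N).\tag{20}$$
Also $N\sum_{\ell\ge2L}m_\ell\mu_\ell\le CL^d$. Hence $D_{\rm eff}\le CL^d$, and both sums in (18) equal
$$(1+o(1))\int_0^L\frac{2\ell^{d-1}}{(d-1)!}\,\Lambda\Big(1-\frac\ell L\Big)d\ell=(1+o(1))\frac{2L^d\Lambda}{(d+1)!}.\tag{21}$$

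For each fixed $\eta\in(0,1)$, we claim that
$$(1-o(1))\frac N\kappa e_{(1+\eta)L}(f)^2\le\bar Q\le\frac N\kappa e_{(1-\eta)L}(f)^2+o(L^d+NL^{-2\beta}).\tag{22}$$
The lower bound follows from (17) and (20).

For the upper bound, let $g$ be the $L^2(P)$ projection of $f$ onto $\mathcal P_{(1-\eta)L}$. Then $g\in\mathcal F^\beta(R)$. Split $\|g\|_{\mathcal H}^2=\sum_\ell\|g_\ell\|_0^2/\mu_\ell$ at $\eta'L$, where $\eta'>0$ is a small constant.

- By Theorem 4.2(b) and (15), the lower frequencies contribute at most $CN^{2\eta'}(1+L^{d+1-2\beta})\log N$. This is $o(L^d)$ for small $\eta'$, since $\beta>1/2$ and $L\ge N^a$.
- On the remaining frequencies, $N\mu_\ell\to\infty$ uniformly by (20). They contribute $o(N)\|g_{>\eta'L}\|_0^2=o(NL^{-2\beta})$.

This proves (22).

### E.4 Proof of Theorem 4.4

Put $L_0=(N/\log N)^{1/(2\beta+d)}$, so that
$$N\rho_N=L_0^d\log N=NL_0^{-2\beta}.$$
By continuity, $w$ takes every sufficiently small positive value in the ordered phase. Choose an ordered $\sigma$ with $L=L_0$, and take $\tau=1$. Then $\kappa=1$, and Case 3 gives $\mathcal D\le CN\rho_N$. By (13), this bound holds throughout $\Theta_N$.

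Fix $\vartheta\in\Theta_N$. Case 2 is excluded. In Case 3, (21) forces $L\le CL_0$. Together with (19), this gives in both remaining cases
$$D_{\rm eff}\le CL_0^d=o(N\rho_N).$$

By linearity, $\hat g_y=\hat g_{\mathbf f}+\hat g_z$. We bound the signal error, the noise error and the posterior variance in turn.

For the signal, (8) and (16) give $\|\hat g_{\mathbf f}\|_{\mathcal H}^2\le Q$ and
$$\|f-\hat g_{\mathbf f}\|^2\le\kappa Q/N+o(\rho_N).$$

For the noise, (10) and (12) give
$$\kappa\|\hat g_z\|_{\mathcal H}^2+N\|\hat g_z\|_N^2=z^\top\mathbf K\boldsymbol\Gamma^{-1}z\le C(D_{\rm eff}+\log N).$$
So $\|\hat g_z\|^2=o(\rho_N)$ by (14).

For the variance, let $\mathcal T_0$ and $\mathcal T_N$ be the operators on $\mathcal H$ with quadratic forms $\|g\|_0^2$ and $\|g\|_N^2$. By (14), $\kappa+N\mathcal T_N\succeq c(1+N\mathcal T_0)$. The integrated posterior variance is therefore at most
$$C\operatorname{tr}\big[\mathcal T_0(\kappa+N\mathcal T_N)^{-1}\big]\le CD_{\rm eff}/N=o(\rho_N).$$

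Combining the three bounds,
$$\mathrm{Risk}(\vartheta)\le\kappa Q/N+o(\rho_N)\le C\rho_N,\qquad\|\hat g_y\|_{\mathcal H}^2\le CN\rho_N.\tag{23}$$
Outside $\Theta_N$, the risk is at most $CN^2$ by (8), and the posterior mass is at most $CN^{-32}$. This gives the bound on $\int\mathrm{Risk}\,d\Pi$. ∎

### E.5 Proof of Theorem 4.6

The target lies in some $\mathcal F^\beta(R)$, so E.4 applies. Fix $\vartheta\in\Theta_N$. Case 1 is now excluded too, because (19) would give $Q\gg N\rho_N$. In Case 3, (21) and (22) force $L\asymp L_0$. Hence $\Lambda\sim\Lambda_N$.

Next we show that $\kappa\to1$. By (10), $\operatorname{tr}\min(1,\mathbf K)\le D_{\rm eff}=o(N)$. So at least half of the $\gamma_j$ equal $\kappa+o(1)$. Since $\mathcal O=o(N)$ and $\omega$ vanishes only at $1$, the claim follows.

Write $L=tL_N$, where $t\asymp1$. Let $\eta\downarrow0$ in (22), and use (18) and (21). We obtain
$$\mathcal D(\vartheta)\ge(1-o(1))\Big[\frac{2L^d\Lambda_N}{(d+1)!}+NAL^{-2\beta}\Big]=(1-o(1))\,NAL_N^{-2\beta}\Big[\frac{2\beta}dt^d+t^{-2\beta}\Big].$$
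The matching upper bound holds for an ordered $\sigma$ with $t=1$ and $\tau=1$. The last bracket has its unique minimum at $t=1$, so (13) forces $t\to1$. Thus
$$w=\Lambda/L\sim\Lambda_N/L_N,$$
which is the claimed formula for $|1-\chi|$.

The upper bound on the risk follows from (22) and (23). For the lower bound, (9), (20) and (23) give $\|(\hat g_y)_{>(1+\eta)L}\|^2=o(\rho_N)$. Hence
$$\mathrm{Risk}(\vartheta)\ge e_{(1+\eta)L}(f)^2-o(\rho_N),$$
and we let $\eta\downarrow0$.

Finally, suppose $\tau=1$ is known and $\chi>1$. By Lemma 4.1, every $\gamma_j\ge1+c|\varepsilon|$. Then
$$\mathcal O\ge cN\varepsilon^2\asymp NL_N^{-2}(\log N)^2 .$$
For $\beta\ge1$ this contradicts $\mathcal D\le CNL_N^{-2\beta}$. ∎

## F Proof of Theorem 4.5

By (8) and (9), $\|(\hat g_y)_{>M}\|\le CN\sqrt{\mu_M}$. Therefore
$$\|\hat g_y-f\|\ge c_0M^{-\beta}-CN\sqrt{\mu_M}.\tag{24}$$

**Part (a).** Take $M=\lceil C_1(\log N)^5\rceil$ with $C_1$ large. Theorem 4.2(a) gives $\mu_M\le N^{-4}$ uniformly over $|\varepsilon|\ge\varepsilon_1$, and (24) gives the claim. The bound on the high frequencies is preserved by averaging.

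**Part (b).** Take $M=\lfloor c_1N^b\rfloor$ with $c_1$ small enough that $c_0M^{-\beta}\ge2N^{-\beta b}$. Then (24) gives
$$\mu_M\ge cN^{-2-2\beta b}.$$
By Theorem 4.2(a), $\varepsilon^2M\le C(\log N)^5$, so $|\varepsilon|$ is polynomially small.

We may assume $\varepsilon\ne0$. For any fixed $C_2$, Theorem 4.2(b) applies at $\ell=\lceil C_2\log N/w\rceil$ and gives $\mu_\ell\le CN^{-C_2/2}$. For large $C_2$, monotonicity forces $M<\ell$. Hence $w\le C_2\log N/M$. ∎

## G Proof of Theorem 4.7

**The empirical kernel.** Fix $\vartheta$ and two inputs $x,x'$. Put $\hat\Sigma^t(x,x')=h^t(x)\cdot h^t(x')/n$.

Apply Gram–Schmidt to $h^1(x),h^1(x'),\dots,h^{T-1}(x),h^{T-1}(x')$, in this order. When a residual vanishes, choose a new orthogonal unit vector measurably. This produces orthonormal vectors $\mathbf e_j$, each determined by $U$ and the earlier products $W\mathbf e_i$. By Gaussian conditioning,
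$$\mathbf G=\Big[\tfrac{\sqrt n}\sigma W\mathbf e_1,\ \dots,\ \tfrac{\sqrt n}\sigma W\mathbf e_{2T-2},\ U/\sigma_u\Big]$$
is an $n\times m$ standard Gaussian matrix, with $m=2T+d$.

The two pre-activations at step $t$ have the form $\mathbf G\mathbf a$ and $\mathbf G\mathbf a'$. The vectors $\mathbf a,\mathbf a'$ have Gram matrix $\sigma^2\hat\Sigma^{t-1}+\sigma_u^2s$, so they lie in a ball of fixed radius.

On the event $\|\mathbf G\|_{op}\le3\sqrt n$, the map
$$(\mathbf a,\mathbf a')\mapsto\phi(\mathbf G\mathbf a)\cdot\phi(\mathbf G\mathbf a')/n$$
is $C$-Lipschitz. Apply Hoeffding's inequality on a net. The map is then within $\delta=N^{-16}$ of its mean, uniformly on the ball, except with probability at most
$$2(C/\delta)^{2m}e^{-cn\delta^2}+2e^{-cn}\le e^{-N^3}.$$
On the remaining event, $\hat\Sigma^t$ follows (2) with error at most $\delta$ per step.

If $|x-x'|\ge N^{-5}$, then $1-s\ge N^{-10}/4$. Lemma B.1 shows that all entries of $\hat\Sigma^T$ are within $CN^{-6}$ of those of $\Sigma^*$.

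The same argument applies to the pair $(h^t(x),h^{t+1}(x))$, with $s=1$. If $\varepsilon\ge1/N$, it gives $|h^T(x)-h^{T-1}(x)|^2/n\le N^{-5}$.

**The posterior.** Given $(\vartheta,U,W)$, the output is a Gaussian process with kernel $\sigma_v^2\hat\Sigma^T$. Let $\hat{\mathcal E}$ be the corresponding version of $\mathcal E$. Fix a test input at distance at least $N^{-5}$ from all $x_i$.

Call $(U,W)$ *good* if the estimates above hold for all pairs among these $N+1$ inputs. On the good event, the two label covariance matrices differ by at most $N^{-4}$ in operator norm. Hence $|\hat{\mathcal E}-\mathcal E|\le CN^{-2}$, and the two conditional predictive means differ by at most $C/N$.

The bad event has prior probability at most $CN^2e^{-N^3}$. We always have $\hat{\mathcal E}\ge N\log\tau_-$ and $\mathcal E\le CN^2$. So the bad event contributes a relative error of at most $e^{-N^3/2}$ to the marginal likelihood, uniformly in $\vartheta$. This proves claims 1 and 3.

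By (8), all conditional predictive means are bounded by $CN$. After averaging over the posterior, the two predictions therefore differ by at most $C/N$ at the test input. The excluded test inputs have measure at most $CN^{1-5d}\le CN^{-4}$, so they contribute at most $CN^{-2}$ to the squared $L^2$ distance. This proves claim 2. ∎
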